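\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nb}{\nabla}
\newcommand{\ep}{\epsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Pro}{\operatorname{Prob}}
\newcommand{\vs}{\par\vspace{2mm}}
\newcommand{\pf}[1]{\vs\noindent{\sc Proof of #1}\par\nopagebreak}

\begin{document}

\begin{center}
{\Large \bf Fisher Information Determines the Optimal Stability\\[1mm] of Exact Particle Flows with Additive Noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Can noise stabilize a particle flow when the posterior is not Gaussian, and what is the best rate that any correct flow can reach? We answer both questions for continuous flows with state-independent noise in dimension $n\ge2$. The densities are assumed smooth, with bounded log-Hessian and a Gaussian-type confinement condition, and they may be multimodal. The answer is the number $\Gamma=\frac1{2n}\int\tr(Q\cF)\,d\lambda$, where $Q$ is the diffusion matrix and $\cF$ is the Fisher information matrix along the homotopy. For every $Q\ge0$, the infimum over exact flows of the expected logarithmic amplification of infinitesimal errors equals the entropy change per dimension minus $\Gamma$. For uniformly positive $Q$, a closed-form term can be added to any uniformly regular exact drift so that the particle distributions are unchanged and errors of any size decay like $e^{-(1-\ep)\Gamma}$, up to a random factor whose tail is bounded independently of the length of the flow. A converse shows that no exact flow has a larger exponent as the noise level or the length grows. The constants depend on the dimension, and discretization is not analyzed.
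\end{abstract}

\section{Introduction}

A particle flow filter \cite{DH} carries out a Bayes update by moving samples of the prior along a homotopy that ends at the posterior. The motion may include artificial noise. Its diffusion matrix $Q$ is chosen by the designer, and the drift must then be chosen so that the particles have the correct distribution. We call such a flow exact. The usual reason for adding noise is stability: a particle that starts in the wrong place should forget the mistake.

Dai and Daum \cite{DD} made this precise for linear Gaussian problems. They described all exact linear flows by a parameter matrix $K$. They also proved that two solutions driven by the same noise approach each other exponentially when $Q>0$. Their Lyapunov function is the quadratic form of the negative log-Hessian, and their proof needs this matrix to be positive definite and independent of the state.

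Particle flows are meant for nonlinear problems, where both properties can fail. The standard drift that compensates for the noise is $\frac12Q\nb\log p$. Between two modes it pushes particles apart, and it does so more strongly as $Q$ grows. It is therefore not clear that noise helps. In the related model of Brownian motion reflected off an obstacle, common noise can fail to bring two particles together \cite{BCP}.

This paper has two aims. The first is to find a limit on stability that holds for every exact flow. The limit is
\[
\Gamma=\frac1{2n}\int\tr\big(Q(\lambda)\cF(\lambda)\big)\,d\lambda ,
\]
where $\cF$ is the Fisher information matrix of the intermediate density. The second and main aim is to show that the limit can be approached without any log-concavity. We assume that $n\ge2$, that the noise does not depend on the state, and that the densities have bounded log-Hessian and are confining at infinity. Theorem 5.1 gives the exact optimum for infinitesimal errors, for every $Q\ge0$. Theorem 5.2 reaches the exponent $(1-\ep)\Gamma$ for errors of any size, when $Q$ is uniformly positive and the starting flow is uniformly regular. In both theorems the improvement comes from letting the skew-symmetric part of $K$ depend on the state.

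The closest optimal results are Gaussian. Leli\`evre, Nier and Pavliotis \cite{LNP} showed that a linear drift preserving a fixed Gaussian density can raise the convergence rate from the smallest eigenvalue to the average eigenvalue; see also \cite{AS}. For nonlinear equations, Flandoli, Gess and Scheutzow \cite{FGS} derive synchronization by noise from local stability, which they verify for particular drifts. Gess, Gvalani and Hu \cite{GGH} extend these criteria and show that the factorization of a state-dependent diffusion matrix can decide whether a sampler synchronizes. Koo, Lee and Shim \cite{KLS} characterize contraction of a given system in a given metric. We know of no earlier determination of the best rate over all drifts with prescribed non-Gaussian distributions.

Several ingredients are borrowed. The link between volume contraction, entropy and Fisher information is known for stationary flows \cite{Bax,BBP}. Equalizing the exponents of a linear system by rotation is the idea of \cite{ACW,CDI}, and cycling through a finite group is the method of dynamical decoupling \cite{VKL}. Twists in small balls were used by Bochi \cite{Boc} to close gaps between Lyapunov exponents. The passage from local to global contraction follows the general plan of \cite{HMS,FGS}. The work here is to rotate errors while preserving a prescribed density exactly, and to pass to finite errors without losing the sharp exponent.

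Section 2 derives the family of flows. Section 3 proves the limit that all exact flows obey, and Section 4 evaluates it in special cases. Section 5 contains the stabilization theorems, and Section 6 concludes. The proofs are collected in the Appendix.
\vs

\noindent{\em Notations.}

The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $B_r$ is the closed ball of radius $r$ about the origin. The symbols $\nb$, $\nb^2$ and $\dv$ act on $x$, and $\nb f$ is the Jacobian matrix of a vector field $f$. For a matrix field $\Omega$ we put $(\dv\Omega)_i=\sum_j\partial\Omega_{ij}/\partial x_j$. Inequalities between symmetric matrices are in the semi-definite order. The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, $n\ge2$.

\section{Derivation of a Parameterized Family of Exact Flows}

Let $g$ be a prior density and $h$ a likelihood, both smooth and positive on $\R^n$. The log-homotopy is
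\begin{equation}
p(x,\lambda)=\frac{g(x)h(x)^\lambda}{\int gh^\lambda\,dx},\qquad 0\le\lambda\le1 .
\label{hom}
\end{equation}
To cover long runs as well, we use the word {\em homotopy} for any smooth family of positive probability densities $p(x,\lambda)$ with $\lambda\in[0,\ell]$. The length $\ell$ may be infinite, in which case the interval is $[0,\infty)$. We write $V=-\log p$ and assume that, for some $L\ge1$ and all $x,\lambda$,
\begin{itemize}
\item[(A1).] $\|\nb^2V(x,\lambda)\|\le L$ and $|\nb V(0,\lambda)|\le L$,
\item[(A2).] $x^T\nb V(x,\lambda)\ge |x|^2/L-L$.
\end{itemize}
For (\ref{hom}) it is enough to check these conditions at $\lambda=0$ and $\lambda=1$. They hold, for example, for finite Gaussian mixtures with a common covariance. They continue to hold after a measurement with Gaussian noise if the measurement function is linear, or is smooth and bounded together with its first two derivatives. Integrating along rays and using $\int p\,dx=1$ gives
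\begin{equation}
c|x|^2-C\le V(x,\lambda)\le C(1+|x|^2),
\label{tails}
\end{equation}
with constants that depend only on $n$ and $L$.

A particle moves according to
\begin{equation}
dx=f(x,\lambda)\,d\lambda+q(\lambda)\,dw_\lambda,\qquad Q=qq^T,
\label{flow}
\end{equation}
where $w$ is a standard Brownian motion and $q$ is continuous. Initial conditions are independent of $w$.
\vs

{\sc Definition 2.1.} {\em A drift $f$ is exact for $(p,Q)$ if $f$ and $\nb f$ are continuous, $\nb f$ is bounded when $\lambda$ ranges over a bounded interval, and
\begin{equation}
\frac{\partial p}{\partial\lambda}=-\dv(pf)+\frac12\tr(Q\nb^2p).
\label{fp}
\end{equation}}

If $f$ is exact and $x(0)$ has density $p(\cdot,0)$, then $x(\lambda)$ has density $p(\cdot,\lambda)$ for every $\lambda$ (Lemma A.1). Exact drifts exist for every Bayes update in our class.
\vs

{\sc Lemma 2.1.} {\em If the log-homotopy (\ref{hom}) satisfies (A1) and (A2), then it has an exact drift $v$ for $Q=0$. For any continuous $Q\ge0$, the drift $v+\frac12Q\nb\log p$ is exact for $(p,Q)$.}
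\vs

The remaining freedom is described by a skew-symmetric matrix field, as is well known in sampling \cite{MCF}.
\vs

{\sc Lemma 2.2.} {\em Assume (A1), and let $f$ be exact. Let $\Omega(x,\lambda)$ be smooth, skew-symmetric, and independent of $x$ outside a fixed ball. Then
\begin{equation}
f_\Omega=f+\Omega\nb\log p+\dv\Omega
\label{family}
\end{equation}
is exact for the same $p$ and $Q$.}
\vs

The added term uses only the value of $\nb\log p$ at the particle. It involves no normalizing constant and no integral.

\section{Properties of Exact Flows}

As in \cite{DD}, the error is the difference $\tx=x_1-x_2$ of two solutions of (\ref{flow}) with the same noise. Infinitesimal errors are propagated by the matrix $J(\lambda)=\partial x(\lambda)/\partial x(0)$, which solves $dJ/d\lambda=(\nb f)J$ with $J(0)=I$. Define the entropy, the Fisher information matrix and the exponent $\Gamma$ by
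\[
\cH(\lambda)=\int Vp\,dx,\qquad
\cF(\lambda)=\int\nb V\,\nb V^Tp\,dx=\int(\nb^2V)\,p\,dx,
\]
\begin{equation}
\Gamma(\lambda)=\frac1{2n}\int_0^\lambda\tr\big(Q(t)\cF(t)\big)\,dt .
\label{Gamma}
\end{equation}
None of these depends on the drift.
\vs

{\sc Lemma 3.1.} {\em Assume (A1) and (A2), and let $f$ be exact. Along any solution of (\ref{flow}),
\begin{equation}
dV=(\dv f+\beta)\,d\lambda+\nb V^Tq\,dw,\qquad
\beta=\tr(Q\nb^2V)-\tfrac12\nb V^TQ\nb V .
\label{dV}
\end{equation}
If $x(0)$ has density $p(\cdot,0)$, then
\begin{equation}
E\log\det J(\lambda)=E\int_0^\lambda\dv f\,dt=\cH(\lambda)-\cH(0)-n\Gamma(\lambda).
\label{vol}
\end{equation}}

Thus all exact flows contract volume by the same amount on average. They differ in how they share this contraction among directions. The next theorem turns the volume identity into a bound on finite errors. It uses the assumption
\begin{itemize}
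\item[(B1).] $L^{-1}I\le Q(\lambda)\le LI$ for all $\lambda$.
\end{itemize}

{\sc Theorem 3.1.} {\em Assume (A1), (A2) and (B1). Let $x_1(0)$ and $x_2(0)$ be independent with density $p(\cdot,0)$. For every exact drift, every $\lambda$ and every $u>0$,
\[
\Pro\big[\,|\tx(\lambda)|\le e^{-\Gamma(\lambda)-u}\,\big]\le\frac{C(1+\lambda)}{u^2},
\]
where $C$ depends only on $n$ and $L$.}
\vs

Under these assumptions $\Gamma(\lambda)$ grows linearly in $\lambda$, and the theorem allows a drift to gain only $O(\sqrt\lambda)$ in the exponent. The constant does not involve the size of the drift. Convergence in distribution behaves differently, since strong stirring can make it arbitrarily fast \cite{CKRZ}.

\section{Special Cases}

{\em 1. Linear Gaussian flows.} Here $M(\lambda)=\nb^2V$ does not depend on $x$, and $\cF=M$. Adding a skew-symmetric matrix $K_a$ to the parameter $K$ of \cite{DD} is the case $\Omega=M^{-1}K_aM^{-1}$ of (\ref{family}). When $Q\ge Q_0>0$, the rate proved in \cite{DD} for the norm of the error is $\frac12\lambda_{\min}(Q_0)\lambda_{\min}(M(0))$. In comparison, $d\Gamma/d\lambda$ is half the average eigenvalue of $QM$. For constant $M$ and $Q$ this is the optimal rate of \cite{LNP}.
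\vs

\noindent{\em 2. Densities with a given covariance.} If $p(\cdot,\lambda)$ has covariance $P(\lambda)$, the Cram\'er--Rao inequality gives $\cF\ge P^{-1}$, with equality for a Gaussian. Among homotopies with given covariances, the Gaussian one therefore has the smallest $\Gamma$.
\vs

\noindent{\em 3. Separated modes.} For a Gaussian mixture with fixed weights and common covariance $P_0$, the matrix $\cF$ tends to $P_0^{-1}$ as the means move apart. The exponent $\Gamma$ does not deteriorate as the barriers between the modes grow.
\vs

\noindent{\em 4. One dimension.} For $n=1$ there is no nonzero skew-symmetric matrix. There is also only one direction, so (\ref{vol}) already gives $E\log|J|$ for every exact flow.

\section{Stability Analysis}

Since $\|J\|\ge(\det J)^{1/n}$, Lemma 3.1 bounds the amplification of infinitesimal errors from below. Our first result is that this bound is the exact optimum.
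\vs

{\sc Theorem 5.1.} {\em Assume (A1) and (A2). Let $\ell<\infty$, let $Q\ge0$ be continuous, and let $x(0)$ have density $p(\cdot,0)$. Suppose that an exact drift $f$ exists, as it does for (\ref{hom}). Then
\begin{equation}
\inf_{\text{\rm exact drifts}}E\log\|J(\ell)\|=\frac{\cH(\ell)-\cH(0)}{n}-\Gamma(\ell).
\label{opt}
\end{equation}
The infimum is approached by drifts $f_\Omega$ with $\Omega=\psi(x)A(\lambda)$, where $\psi$ is a smooth compactly supported scalar function and $A$ is skew-symmetric.}
\vs

The construction packs a large region with small balls. In short pulses, the field $A\nb\psi$ turns each ball rigidly, except in a thin outer shell. A particle hardly moves during a pulse, but its error vector is rotated. A cycle of such rotations replaces the symmetric part of $\nb f$ by $\frac1n(\dv f)I$. A shell of relative thickness $\eta$ can stretch an error by a factor of order $1/\eta$, and it is met with probability of order $\eta$. Its cost in (\ref{opt}) is of order $\eta\log(1/\eta)$, which tends to zero.

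The logarithm in (\ref{opt}) matters. For $Q=0$ and a standard Gaussian prior, the Gaussian Poincar\'e inequality gives $E\|J(1)\|^2\ge\lambda_{\max}(P(1))$ for every exact flow. This is large for a posterior with two distant modes, although the entropy of such a posterior stays bounded.

Theorem 5.1 says nothing about errors larger than the small balls, such as those between particles in different modes. To treat them we assume that the starting flow is uniformly regular:
\begin{itemize}
\item[(B2).] $f$ is an exact drift with $\|\nb f\|\le L$ and $|f(0,\lambda)|\le L$,
\item[(B3).] for each $r$, the functions $f$, $\nb f$, $\nb V$, $\nb^2V$ and $Q$ are uniformly continuous on $B_r\times[0,\ell]$, with a common modulus $\omega_r$.
\end{itemize}
The drift $f$ is not assumed to be stable in any sense. Since $L$ is arbitrary, the noise may be weak compared with the drift.
\vs

{\sc Theorem 5.2.} {\em Assume (A1), (A2) and (B1)--(B3), and let $0<\ep<1$. There are constants $C,s>0$ and a smooth skew-symmetric field $\Omega(x,\lambda)$, periodic in $\lambda$ and zero outside a ball, with the following property. For the exact drift $f_\Omega$ and any two initial points,
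\begin{equation}
|\tx(\lambda)|\le\Xi\,e^{|x_1(0)|+|x_2(0)|}\,e^{-(1-\ep)\Gamma(\lambda)}\,|\tx(0)|
\qquad\text{for all }\lambda\in[0,\ell],
\label{main}
\end{equation}
where the random variable $\Xi$ satisfies $\Pro[\Xi>u]\le Cu^{-s}$ for all $u>0$. The field $\Omega$ and the constants depend only on $n$, $L$, $(\omega_r)$ and $\ep$.}
\vs

One field $\Omega$ thus serves all problems with the same regularity bounds, whatever their length. Multiplying $Q$ by $\tau$ is equivalent to slowing the homotopy down by the factor $\tau$. Theorems 3.1 and 5.2 therefore determine the value of noise in a single Bayes update.
\vs

{\sc Corollary 5.1.} {\em Let the log-homotopy (\ref{hom}) satisfy (A1) and (A2). Let $Q>0$ be continuous, let $\Gamma=\Gamma(1)$, and let $0<\ep<1$. Use the diffusion matrix $\tau Q$ with $\tau\ge1$, and draw $x_1(0)$ and $x_2(0)$ independently from the prior. There are constants $c,C$, independent of $\tau$, for which the following hold.
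\begin{itemize}
\item[(1).] Every exact drift satisfies $\Pro[\,|\tx(1)|\le e^{-(1+\ep)\tau\Gamma}\,]\le C/\tau$.
\item[(2).] For a field $\Omega$ independent of $\tau$, the drift
\[
v+\tau\Big[\big(\tfrac12Q(\lambda)+\Omega(x,\tau\lambda)\big)\nb\log p+\dv\Omega(x,\tau\lambda)\Big]
\]
is exact, has Lipschitz constant at most $C\tau$, and satisfies
\[
\Pro[\,|\tx(1)|>e^{-(1-\ep)\tau\Gamma}\,]\le Ce^{-c\tau},\qquad E|\tx(1)|^2\le Ce^{-c\tau}.
\]
\end{itemize}}

A constant homotopy gives a statement about synchronization by noise.
\vs

{\sc Corollary 5.2.} {\em Let a fixed smooth density $p$ satisfy (A1) and (A2). Let $Q>0$ be constant, and let $0<\ep<1$. There is a smooth time-periodic drift for which (\ref{flow}) preserves $p$ and, for any two initial points,
\[
\limsup_{\lambda\to\infty}\frac1\lambda\log|\tx(\lambda)|\le-(1-\ep)\frac{\tr(Q\cF)}{2n}\qquad a.s.
\]
No exact drift has this property with $1+\ep$ in place of $1-\ep$.}
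\vs

Table 1 collects the results. For design, the relevant measure of the noise is $\tr(Q\cF)$ and not the smallest eigenvalue of $Q$. If $\tr Q(\lambda)$ is prescribed, the right side of (\ref{opt}) is minimized by a rank-one $Q$ along a leading eigenvector of $\cF(\lambda)$. This extends a rule known for Gaussian equilibria \cite{AS}.

\begin{table}[h]
\renewcommand{\arraystretch}{1.3}
\centering
\caption{Stability of exact flows under (A1) and (A2)}
\vspace{2mm}
\begin{tabular}{|l|l|l|}
\hline
Condition & Initial error & Logarithm of the amplification\\
\hline
$Q=0$ & infinitesimal & optimal mean $(\cH(\ell)-\cH(0))/n$\\
\hline
$Q\ge0$ & infinitesimal & optimal mean $(\cH(\ell)-\cH(0))/n-\Gamma$\\
\hline
(B1)--(B3) & any two points & $\le-(1-\ep)\Gamma+O(1)$ in probability, for $f_\Omega$\\
\hline
(B1) & two prior samples & $\ge-\Gamma-O(\sqrt{1+\lambda})$ in probability, for all drifts\\
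\hline
\end{tabular}
\end{table}

\section{Conclusions}

Under (A1) and (A2), and in dimension at least two, uniformly positive additive noise can stabilize an exact Bayes flow whatever the shape of the posterior. The best exponent is the integrated Fisher information (\ref{Gamma}). Log-concavity plays no role in its value.

The results have several limitations. The stabilizing term is local, but the exact drift to which it is added generally requires integrals of the density. The field $\Omega$ oscillates on fine scales, and we have not estimated the cost of integrating it numerically. The constants in Theorem 5.2 depend on the dimension and on the barriers between modes, so a large $\Gamma$ may be needed before (\ref{main}) is informative. The mean-square rate in Corollary 5.1 is positive but is not claimed to be optimal. Finally, we have not proved Theorem 5.2 for singular $Q$.

\newpage
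\begin{center}{\Large \bf Appendix}\end{center}

We write $t$ for the homotopy parameter and $W(t)=\int_0^tq\,dw$ for the noise path. Three lemmas precede the proofs. The first collects published results.
\vs

\noindent{\sc Lemma A.1.}
\begin{itemize}
\item[(a.1)] \cite{Tre} A weakly continuous probability solution of (\ref{fp}) on $[0,T]$ with $\int_0^T\!\int(|f|+\|Q\|)p\,dx\,dt<\infty$ is the family of marginals of a weak solution of (\ref{flow}). For Lipschitz $f$ that solution is unique in law.
\item[(a.2)] \cite{BBCG} Suppose that a smooth $U\ge1$ satisfies $\tr\nb^2U-\nb V^T\nb U\le-aU+a'1_{B_r}$ with $a>0$ and $a'\ge0$. Then the density $e^{-V}$ satisfies $\Var\phi\le a^{-1}(1+a'\kappa_r)E|\nb\phi|^2$, where $\kappa_r$ is the Poincar\'e constant of its restriction to $B_r$.
\item[(a.3)] \cite{HM} Let a Markov kernel $P$ satisfy $\int|y|P(x,dy)\le\frac14|x|+a$. Suppose that $P(x,\cdot)\ge\theta\mu_0$ for all $|x|\le3a$, where $\theta>0$ and $\mu_0$ is a probability measure. Then $P$ strictly contracts the distance $\int(1+a'|x|)\,d|\mu_1-\mu_2|$ between probability measures. The number $a'>0$ and the contraction factor depend only on $a$ and $\theta$.
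\end{itemize}

The next two lemmas concern an equation
\begin{equation}
dx=b(x,t)\,dt+q(t)\,dw,\qquad \|\nb b\|,\ |b(0,t)|,\ \|Q\|\le L_1,
\label{base}
\end{equation}
in which $b$ and $\nb b$ are continuous.
\vs

\noindent{\sc Lemma A.2.} {\em Assume (B1). There is $\Delta_0>0$ such that, for $0<\Delta\le\Delta_0$, the transition law of (\ref{base}) over an interval of length $\Delta$ has a density bounded by $C\Delta^{-n/2}$. For initial and final points in $B_r$, the density is at least $c(\Delta,r)>0$. Otherwise the constants depend only on $n$, $L$ and $L_1$.}
\vs

\noindent{\em Proof.} Take the interval to be $[0,\Delta]$ and put $\Sigma(t)=\int_0^tQ$. The bridge $\hat W(t)=W(t)-\Sigma(t)\Sigma(\Delta)^{-1}W(\Delta)$ is independent of the Gaussian vector $W(\Delta)$. For a fixed bridge, the map $G:W(\Delta)\mapsto x(\Delta)$ has derivative
\[
\int_0^\Delta J(\Delta)J(t)^{-1}Q(t)\Sigma(\Delta)^{-1}dt .
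\]
This differs from $I$ by at most $L^2(e^{L_1\Delta}-1)$, which is at most $\frac12$ for small $\Delta$. Hence $G$ is a diffeomorphism whose derivative has singular values in $[\frac12,\frac32]$, and a change of variables gives the upper bound. For the lower bound, $|G^{-1}(y)|\le2|y-G(0)|$ and $|G(0)|\le C(1+|x(0)|+\sup|\hat W|)$. The last supremum is bounded by a constant with probability at least $\frac12$. \hfill$\square$
\vs

The third lemma is the rotation argument. It compares the solution $x$ of (\ref{base}) with the solution $y$ of
\begin{equation}
dy=\big[b+A(t)(\nb\psi+\psi\nb\log p)\big](y,t)\,dt+q\,dw,\qquad y(0)=x(0).
\label{stir}
\end{equation}

\noindent{\sc Lemma A.3.} {\em Fix $T$, $r_1$ and $0<\ep\le1$. Consider a family of equations (\ref{base}) on $[0,T]$, each with a homotopy $p$ satisfying (A1) and (A2). Suppose that $L$, $L_1$ and the moduli of continuity of $\nb b$ on bounded sets are common to the family. Suppose also that one of the following holds:
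\begin{itemize}
\item[(I)] $b$ is exact and $x(0)$ has density $p(\cdot,0)$;
\item[(II)] (B1) holds and $x(0)$ is deterministic.
\end{itemize}
Then there are $\psi\in C_c^\infty(\R^n)$, an integer $N$ and a smooth skew-symmetric $A(t)$, all common to the family, with the following properties. The function $A$ vanishes near $T$ and on the first half of each of the $N$ equal subintervals of $[0,T]$. With $J=\partial y(T)/\partial y(0)$,
\begin{align}
&\sup_{t\le T}|y(t)-x(t)|\le\ep\quad\text{for every noise path},\label{s1}\\
&E\log\|J\|\le L_1T+\ep,\label{s2}\\
&E\log\|J\|\le\frac1nE\int_0^T\dv b(x(t),t)\,dt+\ep .\label{s3}
\end{align}
In case (II), (\ref{s1}) and (\ref{s2}) hold for all $x(0)$, and (\ref{s3}) holds for $|x(0)|\le r_1$.}
\vs

\noindent{\em Proof.} We use parameters $N,r,\eta,\delta,\kappa$, which will be fixed in this order.
\vs

{\em Step 1: the pulses.} List the signed permutation matrices of determinant one as $O_0=I,O_1,\dots,O_{\nu-1}$, and extend the list periodically. For every symmetric matrix $B$,
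\begin{equation}
\frac1\nu\sum_{j=0}^{\nu-1}O_j^TBO_j=\frac{\tr B}{n}\,I .
\label{avg}
\end{equation}
Indeed, the left side is symmetric and commutes with the quarter turn in every coordinate plane, so it is a multiple of $I$.

Choose skew-symmetric $A_j$ with $e^{A_j}=O_jO_{j-1}^T$ and $\|A_j\|\le\pi$. Let $N$ be a multiple of $\nu$ so large that $\Delta=T/N\le1$, and also $\Delta\le\Delta_0$ in case (II). Put $t_j=j\Delta$. Let $\zeta$ be a smooth probability density with compact support in $(0,1)$, let $0<\kappa<\Delta/2$, and set
\[
A(t)=\sum_{j=1}^N\kappa^{-1}\zeta\big((t_j-t)/\kappa\big)A_j .
\]
The $j$th pulse acts in the window $[t_j-\kappa,t_j]$. Put $y_j=y(t_j-\kappa)$. Each $y_j$ has a density bounded by a number $D_N$ that does not depend on $\psi$ or $\kappa$. In case (I) this follows from Lemma 2.2 and (\ref{tails}). In case (II) it follows from Lemma A.2 on $[t_{j-1},t_j-\kappa]$, where $A=0$.
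\vs

{\em Step 2: the function $\psi$.} For $0<\eta<1$ choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1-\eta]$, vanishes on $[1-\eta/4,\infty)$, and satisfies $|\chi'|\le2/\eta$. By Vitali's covering theorem there are finitely many disjoint closed balls in $B_r$, with centers $c_i$ and radii $\varrho_i\le\delta\le1$, that cover all but a fraction $\eta$ of its volume. On the $i$th ball define
\[
\psi(x)=-\varrho_i^2\int_{|x-c_i|/\varrho_i}^1u\chi(u)\,du,\qquad\text{so that}\qquad
\nb\psi=\chi\Big(\frac{|x-c_i|}{\varrho_i}\Big)(x-c_i).
\]
Put $\psi=0$ elsewhere. On the $i$th ball we have $|\psi|\le\varrho_i^2$, $|\nb\psi|\le\varrho_i$ and $\|\nb^2\psi\|\le3/\eta$, and $\nb^2\psi$ has Lipschitz constant at most $C_\eta/\varrho_i$. By (A1), on the same ball,
\begin{equation}
|\psi\nb\log p|\le C_r\varrho_i^2,\qquad\|\nb(\psi\nb\log p)\|\le C_r\delta .
\label{small}
\end{equation}
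Gronwall's inequality now gives
\begin{equation}
\sup_t|y-x|\le C_rNe^{L_1T}\delta,\qquad
\log\|J\|\le\Lambda_0:=L_1T+N\pi(3/\eta+C_r).
\label{crude}
\end{equation}

Call the set $|x-c_i|\le(1-\eta)\varrho_i$ the core of the $i$th ball, and let $S$ be $B_r$ with all cores removed. Its volume is at most $(n+1)\eta\,{\rm vol}(B_r)$. The number $N_S$ of indices $j$ with $y_j\in S$ therefore satisfies
\begin{equation}
EN_S\le C_rND_N\,\eta .
\label{NS}
\end{equation}

{\em Step 3: one pulse.} Over the $j$th window, the equation $\dot z^0=A(t)\nb\psi(z^0)$ preserves $|z^0-c_i|$. Its flow map is the identity outside the balls, and on the $i$th ball it is
\[
P_j(x)=c_i+\exp\big(\chi(|x-c_i|/\varrho_i)A_j\big)(x-c_i).
\]
Thus $\nb P_j=O_jO_{j-1}^T$ on the cores, $\nb P_j=I$ outside $B_r$, and $\|\nb P_j\|\le1+2\pi/\eta\le8/\eta$ everywhere.

Let $\Pi_j$ be the Jacobian propagator of (\ref{stir}) over this window. Let $\cE$ be the event that $W$ oscillates by at most $\kappa^{1/4}$ on every window. Its probability tends to one as $\kappa\to0$, uniformly over the family. We claim that on $\cE$, for small $\kappa$,
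\begin{equation}
\|\Pi_j-\nb P_j(y_j)\|\le C_{\eta,r}\big(\delta+\kappa^{1/4}/\min_i\varrho_i\big).
\label{pulse}
\end{equation}

If $|y_j|>r+1$, the path cannot cross the shell $r\le|x|\le r+1$ during the window, because the drift there is at most $L_1(r+2)$. Then $\Pi_j=I+O(\kappa)$, as required.

If $|y_j|\le r+1$, let $z$ solve $\dot z=A(t)(\nb\psi+\psi\nb\log p)$, and start both $z$ and $z^0$ at $y_j$. Either both are constant or both stay in one ball. In the second case (\ref{small}) and Gronwall's inequality give $|z-z^0|\le C_{\eta,r}\varrho_i^2$. On $\cE$ we also have $|y-z|\le C_{\eta,r}\kappa^{1/4}$. Hence $\|\nb^2\psi(y)-\nb^2\psi(z^0)\|$ obeys the bound in (\ref{pulse}). The propagators $\Pi_j$ and $\nb P_j(y_j)$ solve linear equations with the coefficients
\[
A\nb^2\psi(y)+\nb b+A\nb(\psi\nb\log p)\qquad\text{and}\qquad A\nb^2\psi(z^0).
\]
The norms of the last two terms of the first coefficient integrate to at most $L_1\kappa+\pi C_r\delta$. One more application of Gronwall's inequality proves (\ref{pulse}).

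Given $N,r,\eta$ and any $\gamma\in(0,1]$, we may choose $\delta$ and then $\kappa\le\gamma$ so that the right side of (\ref{pulse}) is at most $\gamma$. By (\ref{crude}), the same choice can ensure (\ref{s1}), and also $\|\nb b(y,t)-\nb b(x,t)\|\le\gamma$ whenever $|x|\le r-1$. Multiplying the norms of the propagators, we obtain on $\cE$
\begin{equation}
\log\|J\|\le L_1T+N\gamma+N_S\log(9/\eta).
\label{rough}
\end{equation}

{\em Step 4: one cycle.} Put
\[
\varpi=\sup_{|t-t'|\le\nu\Delta}\|\nb b(x(t),t)-\nb b(x(t'),t')\| .
\]
Suppose that $\cE$ holds, that $N_S=0$ and that $\sup|x|\le r-1$. Then every $y_j$ lies in a core. Consider $\nu$ consecutive subintervals starting at $t_i$, where $i$ is a multiple of $\nu$, and put $B=\nb b(x(t_i),t_i)$. The propagator between two pulses is $I+\Delta B+O(\Delta\varpi+\Delta^2+\gamma)$, and $\Pi_j=O_jO_{j-1}^T+O(\gamma)$. The implied constants depend only on $n$ and $L_1$. Since $O_\nu=O_0=I$, the propagator over the cycle is
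\[
I+\Delta\sum_{j=0}^{\nu-1}O_j^TBO_j+O(\Delta\varpi+\Delta^2+\gamma).
\]
By (\ref{avg}), the symmetric part of the sum is $\nu(\tr B)I/n$. Its skew-symmetric part changes the norm only by $O(\Delta^2)$. Adding the logarithms of the norms over all cycles gives
\[
\log\|J\|\le\frac1n\int_0^T\dv b(x(t),t)\,dt+C(T\varpi+T\Delta+N\gamma).
\]

{\em Step 5: choice of the parameters.} We use Step 4 on its event, (\ref{rough}) on the rest of $\cE$, and (\ref{crude}) off $\cE$. This yields
\begin{align*}
E\Big[\log\|J\|-\frac1n\int_0^T\dv b\,dt\Big]\le{}&CT(E\varpi+\Delta)+2L_1T\,\Pro[\sup|x|>r-1]\\
&+\big(2L_1T+\log(9/\eta)\big)EN_S+CN\gamma+2\Lambda_0\Pro[\cE^c].
\end{align*}
In case (I), and in case (II) with $|x(0)|\le r_1$, the laws of the paths $x$ form a tight family in $C[0,T]$. Since $\varpi\le2L_1$, we can choose $N$ to make the first term small, and then $r$ to make the second small. By (\ref{NS}) the third term is $O(\eta\log(1/\eta))$, which fixes $\eta$. Finally, $\delta$ and then $\kappa$ make the last two terms small. This proves (\ref{s3}).

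In case (II), the estimates (\ref{crude}), (\ref{NS}) and (\ref{rough}) hold for every initial point. The same choices therefore give (\ref{s2}). \hfill$\square$

\pf{Lemma 2.1}

Put $\phi=\partial_\lambda\log p=\log h-\int p\log h\,dx$. We must solve $\dv(pv)=-p\phi$. By (A1), $\phi$ grows at most quadratically and $\nb\phi$ at most linearly. For $|x|\ge2L$ define
\[
v_\infty(x)=x\,k(x),\qquad k(x)=\int_1^\infty u^{n-1}\phi(ux)\,e^{-[V(ux)-V(x)]}\,du .
\]
For such $x$ and $u\ge1$, (A2) and (A1) give
\[
V(ux)-V(x)\ge\frac{(u^2-1)|x|^2}{4L},\qquad|u\nb V(ux)-\nb V(x)|\le C(u^2-1)|x| .
\]
For fixed $i,j\ge0$ we have $\int_1^\infty u^i(u^2-1)^je^{-(u^2-1)|x|^2/4L}du=O(|x|^{-2-2j})$. Differentiation under the integral therefore gives $|k|\le C$ and $|\nb k|\le C/|x|$, so $\nb v_\infty$ is bounded. Moreover,
\[
\dv(pv_\infty)=\int_1^\infty\frac{d}{du}\big[u^n(p\phi)(ux)\big]du=-p\phi .
\]

Let $\vartheta$ be a smooth function that vanishes near $B_{2L}$ and equals one outside $B_{2L+1}$. The remainder $\xi_0=-p\phi-\dv(\vartheta pv_\infty)$ equals $-(1-\vartheta)p\phi-p\nb\vartheta^Tv_\infty$. It is $C^1$, has compact support, and has integral zero. With $\zeta$ a smooth compactly supported probability density on $\R$, define for $i=1,\dots,n$
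\[
\xi_i=\zeta(x_i)\int_\R\xi_{i-1}\,dx_i,\qquad G_i=\int_{-\infty}^{x_i}(\xi_{i-1}-\xi_i)\,dx_i .
\]
Since $\xi_n=0$, the field $G$ satisfies $\dv G=\xi_0$. It is $C^1$ with compact support. Hence $v=\vartheta v_\infty+G/p$ solves the equation and has a bounded Jacobian. All the formulas are continuous in $\lambda$. The last assertion of the lemma follows from $\dv(pQ\nb\log p)=\tr(Q\nb^2p)$. \hfill$\square$

\pf{Lemma 2.2}

The $i$th component of $p(f_\Omega-f)$ is $\sum_j\partial_j(p\Omega_{ij})$. Its divergence vanishes by skew-symmetry. The Jacobian of $f_\Omega-f$ is bounded on bounded $\lambda$-intervals by (A1). \hfill$\square$

\pf{Lemma 3.1}

Dividing (\ref{fp}) by $-p$ gives
\[
\partial_tV=\dv f-f^T\nb V+\tfrac12\tr(Q\nb^2V)-\tfrac12\nb V^TQ\nb V .
\]
It\^o's formula then gives (\ref{dV}). If $x(t)$ has density $p(\cdot,t)$, then $E\beta=\frac12\tr(Q\cF)$, and the stochastic integral is square integrable by (A1) and (\ref{tails}). Taking expectations in (\ref{dV}) and using Liouville's formula $\log\det J=\int\dv f\,dt$ proves (\ref{vol}). \hfill$\square$

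\pf{Theorem 3.1}

We first show that correlations decay at a rate independent of the drift. By (A2), Lemma A.1 (a.2) applies with $U=1+|x|^2$, and (\ref{tails}) bounds $\kappa_r$. All the densities $p(\cdot,t)$ therefore satisfy a Poincar\'e inequality with a constant depending only on $n$ and $L$.

Fix $t'$ and $\phi\in C_c^1$, and put $\phi_t(x)=E[\phi(x(t'))\mid x(t)=x]$. By the Clark--Ocone formula, the martingale $\phi_t(x(t))$ has differential $\nb\phi_t^Tq\,dw$. By (B1) and the Poincar\'e inequality,
\[
\frac d{dt}\Var\phi_t(x(t))=E[\nb\phi_t^TQ\nb\phi_t]\ge2c\Var\phi_t(x(t)).
\]
Hence $\Var\phi_t(x(t))\le e^{-2c(t'-t)}\Var\phi(x(t'))$. By density this holds for all square integrable $\phi$. The function $\beta$ of (\ref{dV}) has bounded second moments, so the covariance of $\beta(x(t),t)$ and $\beta(x(t'),t')$ is at most $Ce^{-c|t-t'|}$. It follows that
\[
\iota=\int_0^\lambda\beta\,dt+\int_0^\lambda\nb V^Tq\,dw,
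\]
evaluated along $x_2$, has mean $n\Gamma(\lambda)$ and variance at most $C\lambda$.

Given $w$, the points $x_1(\lambda)$ and $x_2(\lambda)$ are independent with a common density $\mu$, which is the image of $p(\cdot,0)$ under the flow diffeomorphism. By (\ref{dV}) and (\ref{tails}),
\[
\mu(x_2(\lambda))=\frac{p(x_2(0),0)}{\det J(\lambda)}=p(x_2(\lambda),\lambda)\,e^{\iota}\le Ce^{\iota}.
\]
By Chebyshev's inequality, the event $\iota>n\Gamma+nu/2$ has probability at most $C\lambda/u^2$. Off this event, $x_2(\lambda)$ lies in the set where $\mu\le Ce^{n\Gamma+nu/2}$. The part of that set within distance $e^{-\Gamma-u}$ of $x_1(\lambda)$ has $\mu$-measure at most $Ce^{-nu/2}\le C/u^2$. Adding the two bounds proves the theorem. \hfill$\square$

\pf{Theorem 5.1}

The lower bound follows from (\ref{vol}) and $\|J\|^n\ge\det J$. For the upper bound, apply case (I) of Lemma A.3 with $b=f$ and $T=\ell$. The drift in (\ref{stir}) is $f_\Omega$ with $\Omega=\psi A$, so it is exact. By (\ref{s3}) and (\ref{vol}), its value of $E\log\|J\|$ exceeds the right side of (\ref{opt}) by at most $\ep$. \hfill$\square$

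\pf{Theorem 5.2}

We take $\Omega=\Omega_0(x)+\psi(x)A(t)$. The first term gives distant particles a chance to come together. The second provides the sharp rate once they are close. Every choice below depends only on $n$, $L$, $(\omega_r)$ and $\ep$. We may assume that $\tx(0)\ne0$, and then $\tx$ never vanishes.
\vs

{\em Step 1: a moment bound.} Let $\Omega_0$ be any smooth skew-symmetric field supported in the open unit ball, and put $b=f_{\Omega_0}$. We claim that a solution with drift $b$, started from $x$ at any time $t_0$, satisfies
\begin{equation}
\tfrac12\log Ee^{2|x(t_0+t)|}\le C_0e^{-ct}|x|+C_0,
\label{mom}
\end{equation}
where $C_0$ and $c$ do not depend on $\Omega_0$.

Choose a smooth nondecreasing function $\Theta\ge1$ that equals the square root for large arguments and is constant on a half-line containing all values of $V$ on $B_1$. By (\ref{tails}) this choice can depend only on $n$ and $L$, and $U=\Theta(V)$ is comparable to $1+|x|$. Since $b$ is exact, (\ref{dV}) gives
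\[
dU=\big[\Theta'(V)(\dv b+\beta)+\tfrac12\Theta''(V)\nb V^TQ\nb V\big]dt+\Theta'(V)\nb V^Tq\,dw .
\]
Wherever $\Theta'(V)\ne0$, we have $\dv b=\dv f\le nL$. By (A1), (A2) and (B1), $\beta\le C-c|x|^2$. The drift of $U$ is therefore at most $C-cU$, and its diffusion coefficient is bounded. Consequently
\[
U(t_0+t)\le e^{-ct}U(t_0)+C+\int_{t_0}^{t_0+t}e^{-c(t_0+t-t')}\,\Theta'(V)\nb V^Tq\,dw_{t'} .
\]
The last integral has quadratic variation at most $C$, so its exponential moments are bounded. This proves (\ref{mom}).
\vs

{\em Step 2: the field $\Omega_0$.} Put $r_0=8(C_0+1)$ and $a=4L\sqrt n\,(2+r_0)$, and let $e_1,\dots,e_n$ be the standard basis. Choose $2n$ distinct points $z_i^\pm$ in the open unit ball. Near $z_i^\pm$, with any fixed $j\ne i$, let
\[
\Omega_0(x)=\pm a\,(x-z_i^\pm)_j\,(e_ie_j^T-e_je_i^T),
\]
and extend $\Omega_0$ by smooth cutoffs with disjoint supports. The field $G=\Omega_0\nb\log p+\dv\Omega_0$ then satisfies $G(z_i^\pm,t)=\pm ae_i$, whatever $p$ is.

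We claim that for every $t$ and every $\xi$ with $0<|\xi|\le r_0$ there is a point $z$ such that
\begin{equation}
\xi^T[b(z+\xi,t)-b(z,t)]\le-3L|\xi|^2 .
\label{trap}
\end{equation}
Let $e=\xi/|\xi|$. One of the chosen points, say $z_*$, has $e^TG(z_*,t)\ge a/\sqrt n$. With $k=\lceil2/|\xi|\rceil\le(2+r_0)/|\xi|$, the field $G$ vanishes at $z_*+k\xi$. Along the points $z_*+j\xi$, one of the $k$ increments of $e^TG$ is therefore at most $-a/(k\sqrt n)\le-4L|\xi|$. Since $\|\nb f\|\le L$, this gives (\ref{trap}).

From now on $b=f+G$ is fixed. It satisfies (\ref{base}) for some $L_1$, and (B3) gives moduli of continuity for $\nb b$.
\vs

{\em Step 3: volume contraction from a fixed point.} Fix $T_0\ge\Delta_0$ with $C_0e^{-cT_0}\le\frac14$, and consider the transition kernels of the drift $b$ over intervals of length $T_0$. They satisfy the moment condition of Lemma A.1 (a.3), by (\ref{mom}) and Jensen's inequality. They also satisfy its minorization condition uniformly. Indeed, a particle started in $B_{3C_0}$ lies in a fixed ball after time $T_0-\Delta_0$ with probability at least $\frac12$, and Lemma A.2 applies to the remaining time.

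These kernels propagate the densities $p(\cdot,t)$. Hence the law at time $t_0+t$ of a particle started from $x$ at time $t_0$ is within $\min\{2,C(1+|x|)e^{-ct}\}$ of $p(\cdot,t_0+t)$ in total variation. The integral of this bound over $t\ge0$ is at most $C\log(2+|x|)$. Both $\dv b$ and $\cH$ are bounded, so (\ref{vol}) gives
\begin{equation}
\frac1nE\int_{t_0}^{t_0+T}\dv b\,dt\le-[\Gamma(t_0+T)-\Gamma(t_0)]+C_1\log(2+|x|),
\label{erg}
\end{equation}
with $C_1$ independent of $T$.
\vs

{\em Step 4: the field $\psi A$.} We divide time into blocks $[kT,(k+1)T]$, and for now consider only complete blocks. Let $\Gamma_k$ be the increment of $\Gamma$ over the $k$th block. Since $E[x^T\nb V]=n$, we have $n^2/E|x|^2\le\tr\cF\le nL$, and so $cT\le\Gamma_k\le L^2T$. Choose $T\ge T_0$ so large that
\[
\ep\,\Gamma_k\ge\sup_x\big[C_1\log(2+|x|)-|x|\big]+2C_0+5 .
\]
Put $\gamma_k=(1-\ep)\Gamma_k$ and $r_1=L_1T+L^2T+2C_0+5$. Apply case (II) of Lemma A.3, with tolerance $1$, to all blocks of all flows that satisfy the hypotheses. Extend $A$ periodically. This defines $\Omega$.

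For the drift $f_\Omega$, let $x'$ be the position at the end of block $k$ of a particle that begins the block at $x$, and put $J_k(x)=\partial x'/\partial x$. For every $x$,
\begin{align}
&\tfrac12\log Ee^{2|x'|}\le\tfrac14|x|+C_0+1,\label{b1}\\
&E\log\|J_k(x)\|\le-\gamma_k+|x|-2C_0-4 .\label{b2}
\end{align}
The first bound follows from (\ref{mom}) and (\ref{s1}). The second follows from (\ref{s3}) and (\ref{erg}) when $|x|\le r_1$, and from (\ref{s2}) when $|x|>r_1$.
\vs

{\em Step 5: a Lyapunov function for the pair.} Let $\Lambda$ bound the integral of $\sup_x\|\nb f_\Omega\|$ over a block. Then $\log|\tx|$ changes by at most $\Lambda$ within a block. For a number $\rho>0$ chosen below, put
\[
\sigma_k=|x_1(kT)|+|x_2(kT)|,\qquad Z_k=\log\big(|\tx(kT)|/\rho\big)+\sigma_k .
\]
Write $E_k$ for expectation given the past at time $kT$. By (\ref{b1}) and the Cauchy--Schwarz inequality,
\begin{equation}
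E_ke^{Z_{k+1}-Z_k}\le\exp\big(\Lambda-\tfrac34\sigma_k+2C_0+2\big).
\label{far}
\end{equation}
Choose $r_2$ so that the right side is at most $e^{-L^2T}$ whenever $\sigma_k>r_2$.

Now let $\sigma_k\le r_2$, and label the particles so that $|x_1(kT)|\le\sigma_k/2$. If $\rho$ is small enough and $|\tx(kT)|\le\rho$, then
\begin{equation}
E_k\log\frac{|\tx((k+1)T)|}{|\tx(kT)|}\le E_k\log\|J_k(x_1(kT))\|+1 .
\label{lin}
\end{equation}
To see this, write the final error as the average of $J_k$ over the initial segment, applied to the initial error. All paths from that segment stay within $e^\Lambda\rho$ of $x_1$. Choose a ball that $x_1$ leaves during the block with probability at most $1/(4\Lambda)$. If $x_1$ stays in the ball, then (B3), Gronwall's inequality and $\|J_k\|\ge e^{-\Lambda}$ show that the logarithm on the left exceeds the one on the right by at most $\frac12$, for small $\rho$. Otherwise the excess is at most $2\Lambda$. This proves (\ref{lin}) and fixes $\rho$.

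For these pairs, (\ref{b1}), (\ref{b2}) and (\ref{lin}) give $E_k[Z_{k+1}-Z_k]\le-\gamma_k-1$. The increment is at least $-\Lambda-r_2$, so (\ref{far}) gives $E_ke^{|Z_{k+1}-Z_k|}\le C$. For a sufficiently small $s_0\in(0,\frac12]$, Taylor's formula yields
\[
E_ke^{s_0(Z_{k+1}-Z_k)}\le1-s_0(\gamma_k+1)+Cs_0^2\le e^{-s_0\gamma_k}.
\]

Call the index $k$ {\em bad} if $\sigma_k\le r_2$ and $|\tx(kT)|>\rho$. At a bad index, $Z_k>0$. Put $D=\Lambda+2C_0+2+L^2T$. Applying Jensen's inequality to (\ref{far}) in the remaining cases, we obtain for every state
\begin{equation}
E_ke^{s_0(Z_{k+1}-Z_k)}\le\exp\big(s_0[-\gamma_k+D\,1_{\{k\text{ bad}\}}]\big).
\label{super}
\end{equation}

{\em Step 6: leaving the bad states.} We claim that there are $m$ and $\theta>0$ with the following property. If $k$ is bad and at least $m$ blocks remain, then $Z_{k+m}<-1$ with conditional probability at least $\theta$.

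By (\ref{b1}), $E_k\sigma_{k+1}\le\sigma_k/4+r_0/4$. After a fixed number of blocks, the mean of $\sigma$ is therefore at most $r_0/2$, and $\sigma\le r_0$ with probability at least $\frac12$. It suffices to start from such a pair. Choose $m_1$ so that $d=r_0e^{-m_1LT/2}$ satisfies $\log(d/\rho)+d<-1$.

Regard $W$ as an arbitrary continuous forcing on the next $m_1$ blocks. By choosing it suitably, we can make $x_2$ follow any continuous path $z(t)$ from its initial point. The error then solves
\begin{equation}
\dot\xi=f_\Omega(z+\xi,t)-f_\Omega(z,t).
\label{ctrl}
\end{equation}
First allow $z$ to be piecewise constant, and suppose that $\xi\ne0$. On the first half of each of the $N$ subintervals of a block, $f_\Omega=b$. A point supplied by (\ref{trap}) gives $d\log|\xi|/dt<-2L$ in a neighborhood of the given $(\xi,t)$. Over a finite time, $|\xi|$ stays bounded away from zero, and $|\dot\xi|\le L_1|\xi|$. By compactness, finitely many switches of $z$ maintain this rate throughout the half interval. On the second half, place $z$ so far away that both particles are outside the support of $\Omega$. Then $d\log|\xi|/dt\le L$. Thus $|\xi|$ never exceeds $r_0$, and it is at most $d$ after $m_1$ blocks. The same conclusion is trivial for $\xi=0$.

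Since $f_\Omega$ is Lipschitz, the solution of (\ref{ctrl}) depends continuously on $z$ in $L^1$. We may therefore replace $z$ by a continuous path that has the correct initial point and ends at the origin. For a close enough approximation, the final pair lies in the open set $|x_1-x_2|e^{|x_1|+|x_2|}<\rho/e$, which is the set $Z<-1$. Solutions depend continuously on the forcing in the uniform norm, and by (B1) the law of $W$ has full support. The probability of ending in this open set is therefore positive.

It remains to make the bound uniform. By the hypotheses and the Arzel\`a--Ascoli theorem, the time-shifted triples $(f,\nb V,Q)$ on $m_1$ blocks form a relatively compact set for locally uniform convergence. The preceding argument also applies to the limit triples, because it uses only continuity, the Lipschitz bounds, (B1), and $G(z_i^\pm,t)=\pm ae_i$. We may take $q=Q^{1/2}$ without changing the law of $W$. The final pair then depends continuously, in probability, on the triple and on the initial pair. The probability of the open set is thus a positive lower semicontinuous function on a compact set, and it has a positive minimum. This proves the claim.
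\vs

{\em Step 7: conclusion.} Suppose that $Z_k<-1$. By (\ref{super}), the process $e^{s_0Z}$, stopped at the next bad index, is a supermartingale. Since $Z>0$ at a bad index, the probability that another bad index occurs is at most $e^{-s_0}$.

Let $\cN$ be the number of complete blocks that begin at a bad index, and put $\theta'=\theta(1-e^{-s_0})$. From any bad index on, at most $m$ such blocks occur with conditional probability at least $\theta'$. This follows from Step 6 if at least $m$ blocks remain, and it is trivial otherwise. Applying it at the $(jm+1)$th bad index gives, by induction,
\[
\Pro[\cN>jm]\le(1-\theta')^j .
\]
Next put
\[
Y_k=Z_k-Z_0+\sum_{j<k}\big(\gamma_j-D\,1_{\{j\text{ bad}\}}\big).
\]
By (\ref{super}), $e^{s_0Y_k}$ is a positive supermartingale starting at one. Hence $\Pro[\sup_kY_k>u]\le e^{-s_0u}$. From the definition of $Z_k$,
\[
\log|\tx(kT)|\le\log|\tx(0)|+\sigma_0-(1-\ep)\Gamma(kT)+Y_k+D\cN .
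\]
Within a block, complete or not, $\log|\tx|+(1-\ep)\Gamma$ increases by at most $\Lambda+L^2T$. Therefore (\ref{main}) holds with
\[
\log\Xi=\sup_kY_k+D\cN+\Lambda+L^2T .
\]
This variable has an exponential tail with constants independent of $\ell$ and of the initial points, which completes the proof. \hfill$\square$

\pf{Corollary 5.1}

Put $t=\tau\lambda$. The problem becomes a homotopy $p(x,t/\tau)$ of length $\tau$, with diffusion matrix $Q(t/\tau)$ and total exponent $\tau\Gamma$. By Lemma 2.1 it has the exact drift $\tau^{-1}v+\frac12Q\nb\log p$. Assumptions (A1), (A2) and (B1)--(B3) hold with constants and moduli independent of $\tau\ge1$.

Theorem 3.1 with $u=\ep\tau\Gamma$ gives (1). For (2), apply Theorem 5.2 with $\ep/2$ and return to the variable $\lambda$. The tail bound for $\Xi$ and (\ref{tails}) show that $\Xi\,e^{|x_1(0)|+|x_2(0)|}|\tx(0)|$ exceeds $e^{\ep\tau\Gamma/2}$ with probability at most $Ce^{-c\tau}$. This is the probability bound. Both final points have the posterior distribution, so $E|\tx(1)|^4\le C$. The Cauchy--Schwarz inequality on the exceptional event gives the mean-square bound. \hfill$\square$

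\pf{Corollary 5.2}

Apply Theorem 5.2 to the constant homotopy, with $\ell=\infty$ and $f=\frac12Q\nb\log p$. If some exact drift gave the rate with $1+\ep$ for all initial pairs, it would also give that rate for two independent samples of $p$. This contradicts Theorem 3.1 with $u=\ep\Gamma(\lambda)/2$ as $\lambda\to\infty$. \hfill$\square$

\end{document}
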